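# Sharp thresholds for regularized spectral clustering in sparse latent class models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent classes can be estimated from an $N\times J$ response matrix $R$ through the left singular vectors of the one-sided regularized Laplacian $L_\tau=(D+\tau I)^{-1/2}R$, where $D$ holds the row sums. We ask exactly how much the regularizer $\tau$ helps. When the expected row and column sums diverge, we find for every $\tau$ the signal strength at which the singular vectors become consistent, including its leading constant. For $J\asymp N$ it is $\log N/\min\{1+\tau,\frac12\log\log N\}$. We then optimize over $\tau$ with no restriction on the aspect ratio. If the row sums are of order $a\to\infty$, the best attainable threshold is
$$\Lambda=\max\Big\{\frac{\log N}{\log a},\ \sqrt{\frac{2\log N}{\log\log N}}\Big\}.$$
Above $\Lambda$, a regularizer slightly larger than $\Lambda$ succeeds. Below $\Lambda$, all regularizers fail simultaneously. The same $\Lambda$ is the exact threshold of the diagonal deletion method, whose earlier guarantees require a signal of order at least $\log N$.

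## 1. Introduction

Ratings, questionnaires and test records are often modelled by assuming that the subjects fall into a few latent classes. For responses in $\{0,\ldots,M\}$, Qing [1] proposed clustering the leading left singular vectors of $L_\tau=(D+\tau I)^{-1/2}R$. Unlike a graph Laplacian, this matrix is normalized on one side only. Let $\rho$ be the largest expected response, and put
$$a=\rho J,\qquad b=\rho N,\qquad d=ab=\rho^2NJ .$$
These are the orders of a row sum, of a column sum, and of the squared singular values of $\mathbb ER$. For balanced, well-separated classes, the clustering bound in [1] gives consistency when $\min(a,b)\gg\log(N+J)$. The default $\tau=M\max(N,J)$ is read off from that upper bound. This leaves open where the method really breaks down, and how that point depends on $\tau$.

Three lines of work are close to this question. The first concerns bipartite block models. Florescu and Perkins [2] showed that the plain SVD is far from optimal when $J\gg N$, and that deleting the diagonal of $RR'$ repairs it up to logarithms. Ndaoud, Sigalla and Tsybakov [3] proved consistency of a diagonal deletion method when $d\gg\log N$ and $a\gg\log N$. Exact recovery by diagonal deletion is studied in [4, 5].

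The second concerns regularized graph Laplacians [6, 7, 8]. Zhang and Rohe [9] explain the benefit of regularization through dangling sets, and Dall'Amico, Couillet and Tremblay [10] tune it through the Bethe Hessian. These works normalize both sides.

The third concerns sparse random graphs, whose extreme eigenvalues come from vertices of large degree [11, 12]. That principle predicts our result for $J\asymp N$ and very large $\tau$. To our knowledge, neither the dependence on $\tau$ nor the sublogarithmic threshold for unbounded $J/N$ has been determined.

We make three contributions.

- When $a,b\to\infty$, we find the exact consistency threshold of $L_\tau$ for every $\tau\ge0$.
- At every aspect ratio, we find the best threshold that any $\tau$ can reach, and a data-driven $\tau$ that comes within any fixed factor $1+\epsilon$ of it.
- We find the exact threshold of diagonal deletion. For $J\ge N^{1+c}$ it occurs at $d\asymp\sqrt{\log N/\log\log N}$, well below the range of [3].

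These are thresholds of spectral embeddings, not information-theoretic limits. Methods that first trim or reduce the data can work at lower density [2, 13].

Section 2 states the model, and Section 3 describes the methods. Section 4 presents the results, and Section 5 concludes. The proofs are in Appendix A.

## 2. The latent class model (LCM)

The $N$ subjects are partitioned into classes $\mathcal C_1,\ldots,\mathcal C_K$ of sizes $N_k$, with classification matrix $Z\in\{0,1\}^{N\times K}$. The item parameter matrix is $\Theta=\rho B$, where $0<\rho\le M$ and $B\in[0,1]^{J\times K}$ has largest entry $1$. The responses are independent, with
$$R(i,j)\sim\mathrm{Binomial}\big(M,\mathscr R(i,j)/M\big),\qquad \mathscr R=Z\Theta'.$$
Let $D_i$ be the $i$-th row sum of $R$, and let $D=\mathrm{diag}(D_i)$ and $\mathscr D=\mathbb ED$. The expected row sum in class $k$ is $\delta_k=\sum_j\Theta(j,k)$, and $\delta_{\min}=\min_k\delta_k$. We write $P$ for the orthogonal projection onto $\mathrm{col}(Z)$, and $P^\perp=I-P$.

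## 3. Methods

### 3.1. Algorithms

For $\tau\ge0$, put $D_\tau=D+\tau I$, $\mathscr D_\tau=\mathscr D+\tau I$, and
$$L_\tau=D_\tau^{-1/2}R,\qquad \mathcal L_\tau=\mathscr D_\tau^{-1/2}\mathscr R .$$
A zero row of $R$ stays zero in $L_0$. Let $\hat U$ contain $K$ leading left singular vectors of $L_\tau$, and let $\hat P_\tau=\hat U\hat U'$. The algorithms LCA-RSC and LCA-RSCn of [1] apply K-means to the rows of $\hat U$ and to their normalizations, respectively.

We measure the error of the embedding by the spectral norm $\|\hat P_\tau-P\|\in[0,1]$. If it tends to $0$, then $\|\hat UO-U\|_F\to0$ for some orthogonal $O$, where $U=Z(Z'Z)^{-1/2}$. Normalizing the rows multiplies this error by at most $2\sqrt N$. By the usual K-means argument [14, Lemma 5.3], both algorithms then misclassify $o(N)$ subjects, provided K-means is solved within a constant factor. If the error tends to $1$, then some unit vector that is constant on classes is asymptotically orthogonal to the whole embedding.

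### 3.2. The role of the regularizer

Let $G=RR'-D$. For binary data, this is $RR'$ with its diagonal deleted. For $\tau>0$,
$$L_\tau L_\tau'-I=D_\tau^{-1/2}(G-\tau I)D_\tau^{-1/2}.\tag{1}$$
So $\tau$ acts as a cut in the spectrum of $G$, and it is natural to place it between the noise and the signal.

The noise comes from four kinds of small groups. In the table, $\delta$ is a typical row sum, and "answers" means "gives a nonzero response to".

| Type | Group | Cost | Signal it imitates |
|---|---|---|---|
| I | $n$ subjects answer one item | $n\log a$ | $n$ |
| II | one subject shares an item with each of $n$ others | $n\log d$ | $\sqrt n$ |
| III | $n$ subjects answer one item and nothing else | $n\delta$ | $n\delta/(1+\tau)$ |
| IV | one subject has row sum $n$ | $n\log b$ | $n\tau/(n+\tau)$ |

Heuristically, a group occurs somewhere when its cost is below $\log N$. The proofs confirm this, and they show that no other configuration matters.

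## 4. Main results

All limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The following assumption is in force throughout.

**Assumption 1.** $K$ and $M$ are fixed. There is a constant $c_0>0$ with $N_k\ge c_0N$ for all $k$ and $\sigma_K^2(B)\ge c_0J$. Moreover, $a\to\infty$ and $d\to\infty$.

Define the signal strengths
$$\lambda=\sigma_K^2(\mathscr R),\qquad \lambda_\tau=(\delta_{\min}+\tau)\,\sigma_K^2(\mathcal L_\tau).$$
Assumption 1 gives $c_0a\le\delta_k\le a$, $\ c_0^2d\le\lambda\le\|\mathscr R\|^2\le d$, and $c_0\lambda\le\lambda_\tau\le\lambda$. If the $\delta_k$ are equal, then $\lambda_\tau=\lambda$. The thresholds are
$$\Lambda_\tau=\max\Big\{\frac{\log N}{\min\{1+\tau,\log a\}},\ \frac{\tau\log N}{\log N+\tau\log b}\Big\},\qquad \Lambda=\max\Big\{\frac{\log N}{\log a},\ \sqrt{\frac{2\log N}{\log\log N}}\Big\}.$$

The following lemma bounds the noise in $G$ at every aspect ratio. Put $\omega=(\log\min\{a,\log N\})^2$, which tends to infinity.

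**Lemma 1.** *Suppose $\Lambda=O(d)$, and fix $\epsilon\in(0,1)$. Whp, every unit vector $x$ with $Px=0$ satisfies*
$$x'Gx\le(1+\epsilon)\Lambda+3d/\omega .$$

The first theorem treats each regularizer separately.

**Theorem 1.** *Suppose $b\to\infty$. Let $\tau=\tau_N\ge0$ be any deterministic sequence, and fix $\epsilon\in(0,1)$.*

1. *If $\lambda_\tau\ge(1+\epsilon)\Lambda_\tau$, then $\|\hat P_\tau-P\|\to0$ in probability.*
2. *If $\lambda_\tau\le(1-\epsilon)\Lambda_\tau$, then $\|\hat P_\tau-P\|\to1$ in probability.*

The second theorem optimizes over $\tau$. It puts no condition on $b$, so it also covers matrices in which most columns are empty.

**Theorem 2.** *Fix $\epsilon\in(0,1)$.*

1. *If the interval $\mathcal T=[(1+\epsilon)\Lambda,(1-\epsilon)\lambda]$ is nonempty, then $\sup_{\tau\in\mathcal T}\|\hat P_\tau-P\|\to0$ in probability.*
2. *If $\lambda\le(1-\epsilon)\Lambda$, then $\inf_{\tau\ge0}\|\hat P_\tau-P\|\to1$ in probability.*

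**Choice of $\tau$.** Let $\hat\Lambda$ be $\Lambda$ with $a$ replaced by the observed average row sum. That average is of order $a$ whp, so $\hat\Lambda/\Lambda\to1$ in probability. By Theorem 2, the choice $\tau=(1+\epsilon)\hat\Lambda$ is consistent whenever $\lambda\ge(1+2\epsilon)\Lambda$. Below $\Lambda$, not even a choice made with knowledge of $Z$ gives a consistent embedding.

**Corollary 1.** *If $J\asymp N$, then Theorem 1 holds with $\Lambda_\tau$ replaced by*
$$\frac{\log N}{\min\{1+\tau,\ \frac12\log\log N\}} .$$
*If $J\ge N^{1+c}$ for a constant $c>0$, then Theorem 2 holds with $\Lambda=\sqrt{2\log N/\log\log N}$.*

Thus, for $J\asymp N$ and equal $\delta_k$, moving from $\tau=0$ to $\tau=1$ halves the required signal. Moving to $\tau=2$ divides it by three. Nothing more is gained beyond $\frac12\log\log N$.

The default of [1] has threshold $(1+o(1))\log N/\log\min(a,b)$ when $b\to\infty$. It is therefore optimal for $J\asymp N$. For $J=N(\log N)^\gamma$ with $0<\gamma<1$, it requires $(1+\gamma)/(1-\gamma)$ times the optimal signal.

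**Corollary 2.** *Let $\hat P$ project onto the eigenvectors of the $K$ largest eigenvalues of $RR'-\mathrm{diag}(RR')$, and fix $\epsilon\in(0,1)$. In probability, $\|\hat P-P\|\to0$ if $\lambda\ge(1+\epsilon)\Lambda$, and $\|\hat P-P\|\to1$ if $\lambda\le(1-\epsilon)\Lambda$.*

## 5. Conclusion

Four local configurations determine when the one-sided Laplacian recovers the class space. Regularization suppresses type III, and too much of it admits type IV. Types I and II survive every choice of $\tau$, and they fix the optimal threshold.

Our negative results concern the embedding, and they do not exclude nonlinear ways of extracting labels from it. For bounded $b$ we find the optimal threshold, but not the threshold of each individual $\tau$. The results are asymptotic and involve iterated logarithms, so convergence may be slow. We have not run numerical experiments.

## Appendix A. Proofs under LCM

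Constants $c,C>0$ depend only on $K,M,c_0$ unless they carry a subscript. Convergence in probability can be checked along subsequences. We may therefore assume that each case distinction below holds for all $N$.

### A.1. Preliminaries

Write $R(i,j)$ as a sum of $M$ independent trials, each with success probability at most $\rho/M$. Regard each success as an edge between subject $i$ and item $j$. Let $T_j$ be the degree of item $j$ in this multigraph.

A *wedge* is an ordered pair of distinct edges at one item. Then $G(i,i')$ counts the wedges from $i$ to $i'$, and the $i$-th row sum of $G$ is $m_i=\sum_jR(i,j)(T_j-1)$. Also
$$\mathbb EG=\mathscr R\mathscr R'-M^{-1}\mathrm{diag}(\mathscr R\mathscr R'),$$
where the last term has norm at most $d/N$. Put $\Delta=G-\mathscr R\mathscr R'$.

A sum $X$ of independent Bernoulli variables with mean at most $u$ satisfies, for $z\ge1$, integers $n\ge1$ and reals $x\ge u$,
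$$\mathbb Ez^X\le e^{u(z-1)},\qquad \mathbb P(X\ge n)\le u^n/n!,\qquad \mathbb P(X\ge x)\le(eu/x)^x.\tag{2}$$
Call subject $i$ *low* if $D_i<\delta_{\min}/2$. This has probability at most $e^{-ca}$, even if one item is omitted from the sum.

Let $V=D_\tau/(a+\tau)$, with entries $V_i$, and let $\bar V=\mathscr D_\tau/(a+\tau)$. If $V_i=0$, its negative powers are read as $0$. The matrix $\bar V$ commutes with $P$, and $c_0I\preceq\bar V\preceq I$. Since $\mathrm{Var}\,D_i\le a$ and $P(i,i)\le C/N$,
$$\sup_\tau\|(V^{1/2}-\bar V^{1/2})P\|^2\le\frac{C}{Na^2}\sum_i(D_i-\mathbb ED_i)^2=O_P(1/a).\tag{3}$$

**Lemma 2.** *For each fixed integer $r\ge1$, $\mathbb Em_i^r\le C_rd^r$. Also $\mathbb E(\Delta Z)(i,k)^2\le Cd^2/\min(a,d,N)$. Hence $\|\Delta P\|=O_P\big(d/\sqrt{\min(a,d,N)}\big)$.*

*Proof.* Both $m_i$ and $(GZ)(i,k)$ are sums of independent variables $X_j$ with $0\le X_j\le R(i,j)(T_j-1)$. Conditioning on the success of one trial of $(i,j)$ gives $\mathbb EX_j^r\le C_r\rho(b+b^r)$. Thus
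$$\sum_j\mathbb EX_j^r\le C_r(d+d^r/a^{r-1}).$$
Expanding the $r$-th power of the sum proves the first claim. The case $r=2$ bounds the variance of $(\Delta Z)(i,k)$, whose mean is at most $d/N$ in absolute value. Finally, $\|\Delta P\|^2\le C\|\Delta Z\|_F^2/N$. ∎

A *$(k,l)$-assignment* gives each edge to one of its endpoints, so that each subject receives at most $k$ edges and each item at most $l$. Bounding eigenvalues through such orientations is a standard device [15].

**Lemma 3.** *Whp the following hold.*

1. *The edges at any set of at most $N/d^4$ subjects have a $(2,1)$-assignment and a $(1,2)$-assignment.*
2. *If $b\le d^{1/10}$, the edges at any set of at most $Nd^{-1/4}$ subjects have a $(\lceil4d^{3/4}\rceil,1)$-assignment.*

*Proof.* By Hall's theorem, a $(k,l)$-assignment exists if every edge subset $F$, meeting $r$ subjects and $q$ items, satisfies $|F|\le kr+lq$.

Fix $r=uN$ subjects, and let $n_j$ count their edges to item $j$. Put $X=\sum_j(n_j-1)_+$, so that $|F|\le q+X$. If $z\ge1$ and $buz\le1$, then (2) gives $\mathbb Ez^{(n_j-1)_+}\le1+(bu)^2z$. Hence $\mathbb Ez^X\le e^{duzr}$. There are at most $(e/u)^r$ sets of $r$ subjects.

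For $u\le d^{-4}$, take $z=1/(du)$. Some set of size $r$ has $X>3r/2$ with probability at most
$$(e^2d^{3/2}u^{1/2})^r\le(e^2d^{-1/2})^r.$$
These bounds sum to $o(1)$. So $|F|\le q+3r/2$ for all such $F$, which gives the $(2,1)$-assignment.

To prove $|F|\le r+2q$, we may first delete the subjects with only one edge in $F$. Then $|F|\ge2r$, and $|F|=2|F|-|F|\le2q+3r-2r$.

For $d^{-4}<u\le d^{-1/4}$ and $b\le d^{1/10}$, take $z=e$. Some set of size $r$ has $X>4d^{3/4}r$ with probability at most $\exp\{r(1+4\log d-(4-e)d^{3/4})\}$. These bounds also sum to $o(1)$. ∎

**Lemma 4.** *Consider a sub-multigraph with incidence counts $\tilde R(i,j)$.*

1. *Suppose it has a $(k,1)$-assignment, its item degrees are at most $t$, and at most $m$ wedges start at each subject. Then its wedge matrix has norm at most $kt+2\sqrt{km}$.*
2. *Suppose it has a $(k,l)$-assignment. Let $\alpha$ and $\beta$ be the largest row and column sums of $V^{-1}\tilde R$. Then $\|V^{-1/2}\tilde R\|\le\sqrt{k\beta}+\sqrt{l\alpha}$.*

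*Proof.* Let $x$ be a nonnegative unit vector.

(1) Wedges whose two edges are assigned to subjects contribute at most $tk$ to the quadratic form, by Cauchy–Schwarz at each item. Every other wedge has exactly one edge assigned to its item. These contribute $2\sum x_ix_{i'}$, summed over wedges whose first edge is the one assigned to the item. A subject occurs at most $m$ times as $i$ and at most $k$ times as $i'$. So this contribution is at most $2\sqrt{mk}$.

(2) Split $\tilde R'V^{-1/2}x$ according to the assignment, and apply Cauchy–Schwarz at each item. The edges assigned to subjects give a vector of squared norm at most $k\beta$. The other edges give one of squared norm at most $l\alpha$. ∎

### A.2. Removing exceptional items

Given a set of *exceptional* items, write $R=R_0+R_1$ and $G=G_0+G_1$. The index $1$ marks the edges and wedges at exceptional items.

We use the following theorem of Le, Levina and Vershynin [8, Theorem 2.1]. Take a graph on $n$ vertices with independent edges of probabilities $p_{ij}$ and adjacency matrix $A$, and put $d_0=n\max p_{ij}$. With probability at least $1-1/n$, the following holds. If the weights of the edges at any $10n/d_0$ or fewer vertices are reduced arbitrarily, the resulting matrix $\tilde A$ satisfies $\|\tilde A-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d_1})$, where $d_1$ is its largest degree.

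**Lemma 5.** *Suppose $h=\min(a,b)\to\infty$. Whp there is a set of exceptional items such that:*

1. *at most $Ne^{-\sqrt d}$ edges meet exceptional items;*
2. *every other item has at most $b/\sqrt h$ edges to low subjects;*
3. *$\|R_0-\mathscr R\|^2\le Cd/\sqrt h$.*

*Proof.* Put $t=d/\sqrt h=\max(a,b)\sqrt h\ge d^{3/4}$. Declare $j$ exceptional if $T_j>t$, or $j$ has a neighbour of degree above $t$, or $j$ has more than $b/\sqrt h$ edges to low subjects.

Condition on the presence of one edge $(i,j)$. By (2), the first two events have total probability at most $(2+b)e^{-t}$.

The third event requires at least $b/(2M\sqrt h)$ subjects $i'\ne i$ with $R(i',j)>0$ and $D_{i'}-R(i',j)<\delta_{\min}/2$. These events are independent over $i'$, and their probabilities sum to at most $be^{-ca}$. By (2), the third event has probability at most $e^{-ct}$.

The expected total number of edges is at most $Na$, so Markov's inequality gives claim 1. Claim 2 holds by definition. All degrees in $R_0$ are at most $t$, and there are at most $Ne^{-\sqrt d}$ exceptional items. Applying the quoted theorem to each of the $M$ layers of trials, with $d_0=(a+b)/M$, gives claim 3. ∎

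For small $b$ this estimate is too weak, and we work with $G$ directly. Separating the flat and spiky parts of a vector is in the spirit of [16].

**Lemma 6.** *Suppose $b\le d^{1/10}$. Whp there is a set of exceptional items, carrying at most $Ne^{-d^{1/6}}$ wedges, such that*
$$x'G_0x\le Cd^{39/40}+d/N\quad\text{for all unit }x\text{ with }Px=0.$$

*Proof.* Put $t=d^{1/5}$. Let $\bar G$ count the wedges at items of degree at most $t$, and let $\bar m_i$ be its row sums. Declare $j$ exceptional if $T_j>t$, or if $j$ has a neighbour $i$ with $\bar m_i>2d$. Then $G_0$ has row sums at most $2d$. Let $W$ be the number of wedges at exceptional items.

Given one wedge at $j$, the event $T_j>t$ has probability at most $e^{-t}$. Now condition on column $j$, with $T_j\le t$. It contributes at most $Mt$ to $\bar m_i$. The other columns contribute independent terms in $[0,Mt]$, of total mean at most $d$. So $\bar m_i>2d$ has conditional probability at most $e^{-cd/t}$. Therefore
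$$\mathbb EW\le Nd\,(e^{-t}+te^{-cd/t}),$$
and $W+\mathbb EW\le Ne^{-d^{1/6}}$ whp.

For $u,v\in\{\pm1\}^N$, the quantity $u'\bar Gv$ is a sum over items of independent terms bounded by $t^2$. Their second moments sum to at most $t^2Nd$. Bernstein's inequality and a union bound over $4^N$ pairs give, whp,
$$|u'(\bar G-\mathbb E\bar G)v|\le CN(t\sqrt d+t^2)\le CNd^{7/10}.$$
Let $E=G_0-\mathbb EG$. Replacing $\bar G-\mathbb E\bar G$ by $E$ changes the left side by at most $W+\mathbb EW$. So $\|v\|_\infty\le1$ implies $\|Ev\|_1\le CNd^{7/10}$. It also implies $\|Ev\|_\infty\le3d$. Hence $\|Ev\|\le C\sqrt N\,d^{17/20}$.

Write $x=x_1+x_2$, where $x_2$ keeps the entries larger than $d^{1/8}/\sqrt N$ in absolute value. Then $\|Ex_1\|\le Cd^{39/40}$. Since $x'(\mathbb EG)x\le0$ and $\mathbb EG\succeq-(d/N)I$,
$$x'G_0x\le x'Ex\le x_2'G_0x_2+d/N+Cd^{39/40}.$$
The support of $x_2$ has size at most $Nd^{-1/4}$. Lemmas 3(2) and 4(1) give $x_2'G_0x_2\le C(d^{19/20}+d^{7/8})$. ∎

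### A.3. Proof of Lemma 1

The sharp constant rests on the next lemma. It says that nearby cycles, large items and large stars share a single budget.

Let the *reduced graph* be the multigraph without its items of degree at most one. For a connected sub-multigraph $F$, let $\mathrm{cyc}(F)$ be its number of edges, minus its number of vertices, plus one.

**Lemma 7.** *Suppose $d\le(\log N)^6$. Fix $\epsilon,\eta>0$ and an integer $L$, and put $\mu=(1+\epsilon)\Lambda+d/\omega$. Whp every connected subgraph $F$ of the reduced graph with at most $L$ edges satisfies*
$$\mathrm{cyc}(F)+\sum_{\text{items }j\in F}\frac{T_j}{\mu}+\sum_{\text{subjects }i\in F}\frac{m_i}{\mu^2}\le1+\eta.\tag{4}$$

*Proof.* Adding edges at the items of $F$ cannot decrease the left side. After enlarging $L$, we may therefore assume that every item of $F$ has at least two edges in $F$.

Consider such graphs with $r$ subjects, $q$ items and $f\ge2q$ edges. Since $b\le d=N^{o(1)}$, their expected number is at most
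$$C_LN^rJ^q\rho^f=C_LN^{r+q-f}d^qb^{f-2q}\le N^{1-\mathrm{cyc}(F)+o(1)}.\tag{5}$$

Put $s=(\log N)/\mu$ and $t=s/\mu$. The definitions of $\Lambda$, $\mu$ and $\omega$ give
$$s\le\frac{\log a}{1+\epsilon},\qquad e^t\le(\log N)^{1/2-c_\epsilon},\qquad \mu\ge(\log N)^{1/2-o(1)},\qquad d\le\omega\mu,\qquad\omega\le(\log a)^2.$$
Fix $F$ and condition on the presence of its edges. Let $n_j\le L'=M(L+1)$ count all edges from the subjects of $F$ to item $j$. The two sums in (4), multiplied by $\log N$, add up to
$$\Phi=s\sum_{j\in F}T_j+t\sum_{j=1}^Jn_j(T_j-1).$$
Different items contribute independently. We claim that $\log\mathbb Ee^\Phi=o(\log N)$.

An item of $F$ contributes at most $s'T_j$, where $s'=s+L't=(1+o(1))s$. By (2), the logarithm of its factor in $\mathbb Ee^\Phi$ is at most $Ls'+bs'e^{s'}$. This is $o(\log N)$, because $bs\le\omega(\log N)/a$ and $e^{s'}\le a^{1-c_\epsilon}$.

For an item outside $F$, the variable $X=T_j-n_j$ is independent of $n_j$. We have $bt\le\omega s/a\le(\log a)^3/a$ and $e^{L't}=a^{o(1)}$. Hence $b(e^{L't}-1)\to0$. By (2), the factor of this item is at most
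$$1+\mathbb P(n_j=1)(\mathbb Ee^{tX}-1)+\mathbb P(n_j\ge2)e^{tL'^2}\mathbb Ee^{tL'X}\le1+C_L\rho\,bte^t+C_L\rho^2(\log N)^{L'^2}.$$
Summed over all items, the logarithms are at most $C_Ldte^t+o(1)$. Moreover, $dte^t\le(\omega e^t/\mu)\log N=o(\log N)$. This proves the claim.

By Markov's inequality, $F$ violates (4) with conditional probability at most $N^{\mathrm{cyc}(F)-1-\eta+o(1)}$. By (5), the expected number of violations is at most $N^{-\eta+o(1)}$. ∎

*Proof of Lemma 1.* We have $d\ge(\log N)^{1/3}$. If $b>d^{1/10}$, use Lemma 5. In that case $\sqrt h\gg\omega$, and $x'G_0x\le\|(R_0-\mathscr R)'x\|^2$ when $Px=0$. Otherwise use Lemma 6.

In both cases $x'G_0x\le d/\omega$, and $G_1$ is supported on a set $S$ of at most $Ne^{-d^{1/6}}\le N/d^4$ subjects. If $d>(\log N)^6$, then $S$ is empty and we are done.

Assume $d\le(\log N)^6$. Since $0\le G_1\le G$ entrywise, it suffices to bound the principal submatrix $G[S]$. Apply Lemma 7 with $\epsilon/3$ in place of $\epsilon$, with $\eta$ small, and with $L$ large in terms of $\eta$. In particular, $T_j\le(1+\eta)\mu$ for all $j$.

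Call item $j$ *heavy* if $T_j>\eta\mu$, and call subject $i$ *heavy* if $m_i>\eta\mu^2$. Write $G=A+A_0$, where $A$ counts the wedges that contain a heavy vertex. Lemmas 3(1) and 4(1) give
$$\|A_0[S]\|\le\big(2\eta+2\sqrt{2\eta}\,\big)\mu.\tag{6}$$

We bound $\|A\|^2$ by the largest row sum of $A^2$. Fix $i$, and consider the subgraph induced by the ball of radius four around $i$ in the reduced graph. If it has no heavy vertex, the row sum is zero. Otherwise (4) has two consequences.

- Join heavy vertices of the ball to $i$ by shortest paths. This shows that there are at most $1+1/\eta$ of them, and that $\sum T_j/\mu+\sum m_{i'}/\mu^2\le1+\eta$, where the sums run over these vertices.
- The ball is a tree. Otherwise take an edge outside a breadth-first spanning tree, and join its endpoints and one heavy vertex to $i$. This gives a graph with at most $13$ edges that violates (4).

The row sum counts walks $i,j,i_1,j',i_2$ made of two wedges that each contain a heavy vertex. Every such walk falls under at least one of five cases.

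1. The subject $i_1$ is heavy. Each such $i_1\neq i$ accounts for at most $m_{i_1}$ walks.
2. We have $i_2=i$, and $i$ is heavy. There are at most $m_i$ such walks.
3. We have $j'=j$, and this item is heavy. Each such item accounts for at most $T_j^2$ walks.
4. We have $j'=j$, and $i_2\ne i$ is heavy. Then $i_2$ determines $j$, so there are at most $C_\eta\mu$ walks.
5. We have $j'\ne j$, and $i_1$ is not heavy. Then the walk is a path, determined by $i_2$. This endpoint is heavy or adjacent to a heavy item of the ball, so there are at most $C_\eta\mu$ walks.

The first three cases total at most $(1+\eta)^2\mu^2$. Hence $\|A\|\le(1+\eta+o(1))\mu$. Together with (6), this gives $\|G[S]\|\le(1+\epsilon/3)\mu$ for small $\eta$. Adding the bound for $G_0$ proves the lemma. ∎

### A.4. Proof of the first statements of Theorems 1 and 2

**Lemma 8.** *Suppose $b\to\infty$ and $d\le(\log N)^6$. Put $\kappa=\min\{1+\tau,\log a\}$, and fix $\eta\in(0,1)$. Whp,*
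$$(\delta_{\min}+\tau)\max_j\sum_i\frac{R(i,j)}{D_i+\tau}\le\frac{1+\eta}{1-\eta}\cdot\frac{\log N}{\kappa}+o(d).$$

*Proof.* Write $\delta=\delta_{\min}$, and note that $N/d\le J\le Nd$. Some column has two entries above $1$ with probability at most $JN^2\rho^4=d^2/J\to0$. A single entry contributes at most $M(\delta+\tau)/(1+\tau)\le Ma=o(d)$. We may therefore keep only the entries equal to $1$.

Put $t=(1-\eta)\kappa(\delta+\tau)$ and $X=D_i-R(i,j)$. Then $X$ is independent of $R(i,j)$. By the Chernoff bound, there is a constant $\gamma\in(0,1/2)$, depending on $\eta$, with $\mathbb P(X<\gamma\delta)\le e^{-(1-\eta/2)\delta}$. We bound $t/(1+\tau+X)$ on three events.

- If $X\ge(1-\eta/2)\delta$, it is at most $(1-\eta/2)\log a$.
- If $\gamma\delta\le X<(1-\eta/2)\delta$, it is at most $(\log a)/\gamma$. This event has probability at most $e^{-c_\eta a}$.
- If $X<\gamma\delta$, it is at most $(1-\eta)\delta+\log a$.

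Thus $\mathbb Ee^{t/(1+\tau+X)}\le2a^{1-\eta/2}$. Since the rows are independent,
$$\log\mathbb E\exp\Big(t\sum_i\frac{\mathbf 1\{R(i,j)=1\}}{D_i+\tau}\Big)\le2ba^{1-\eta/2}=o(d).$$
Markov's inequality and a union bound over the $N^{1+o(1)}$ items finish the proof. ∎

*Proof of Theorem 1(1).* Use the exceptional items of Lemma 5. Put $Y_0=V^{-1/2}R_0$, $Y_1=V^{-1/2}R_1$ and $\bar Y=\bar V^{-1/2}\mathscr R$. Then
$$(a+\tau)L_\tau L_\tau'=Y_0Y_0'+Y_1Y_1',\qquad \sigma_K^2(\bar Y)=\varrho\lambda_\tau,\qquad \varrho=\frac{a+\tau}{\delta_{\min}+\tau}\in[1,1/c_0].$$

*Step 1: $\|Y_0-\bar Y\|=o_P(\sqrt d)$.* On the rows that are not low we have $V_i^{-1}\le C$, so Lemma 5(3) and (3) give the bound.

There are $o_P(N)$ low rows, so $\bar Y$ restricted to them has norm $o_P(\sqrt d)$. A low row satisfies $V_i^{-1}D_i\le a$. Hence, for unit $v$, Cauchy–Schwarz and Lemma 5(2) give
$$\sum_{i\text{ low}}(Y_0v)_i^2\le a\sum_{i\text{ low}}\sum_jR_0(i,j)v_j^2\le d/\sqrt h .$$

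*Step 2: for fixed small $\eta$, whp $\|Y_1\|^2\le\varrho\Lambda_\tau+C\sqrt\eta\,d$.* If $d>(\log N)^6$, then $Y_1=0$. Otherwise $Y_1$ has at most $N/d^4$ nonzero rows, and Lemma 3(1) applies to them.

Let $\alpha$ and $\beta$ be the largest row and column sums of $V^{-1}R$. Since $\Lambda_\tau\le d$, Lemma 8 gives $\beta\le\varrho\Lambda_\tau+C\eta d$. If $\tau=o(d)$, then $\alpha\le a+\tau=o(d)$, and Lemma 4(2) with a $(1,2)$-assignment completes the step.

Now suppose $d=O(\tau)$, so that $V_i^{-1}\le1+o(1)$. By (2), whp every row sum is at most $(1+\eta)\log N/\log b+\eta d$. The function $\phi(x)=\tau x/(x+\tau)$ is increasing, concave and $1$-Lipschitz. It satisfies $\phi(0)=0$ and $\phi(\log N/\log b)\le\Lambda_\tau$. Since $V_i^{-1}D_i=(1+o(1))\phi(D_i)$, we get $\alpha\le\Lambda_\tau+C\eta d$.

Call a vertex *large* if its degree exceeds $\eta d$, and *small* otherwise. A large neighbour of a vertex $v$ has more than $\eta d-M$ edges avoiding $v$. By (2), the number of large neighbours of $v$ is therefore bounded by a sum of independent Bernoulli variables with mean at most $e^{-d}$. Also $d\ge\Lambda_\tau\ge c\log N/\log\log N$. So whp no vertex has more than $d^{1/4}$ large neighbours.

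Split $Y_1$ into four blocks according to whether the subject and the item are large.

- The large–large block has norm $O(d^{1/4})$.
- The small–small block has norm at most $C\sqrt{\eta d}$, by Lemma 4(2).
- The two mixed blocks have norms at most $\sqrt\alpha+C\sqrt{\eta d}$ and $\sqrt\beta+C\sqrt{\eta d}$, by Lemma 4(2) with the two assignments.

The mixed blocks have disjoint rows and disjoint columns. The norm of their sum is thus the larger of their norms, which completes the step.

*Step 3.* Since $Y_1$ has $o(N)$ nonzero rows, $\|PY_1\|=o(\sqrt d)$. Therefore $(a+\tau)L_\tau L_\tau'$ differs from
$$\bar Y\bar Y'+P^\perp Y_1Y_1'P^\perp$$
by $o_P(d)$ in norm. For small $\eta$, the latter matrix has leading eigenspace $\mathrm{col}(Z)$, with a gap of at least $c_\epsilon d$. The Davis–Kahan theorem finishes the proof. ∎

*Proof of Theorem 2(1).* All estimates below are uniform over $\tau\in\mathcal T$. Put $\Gamma=\mathscr R\mathscr R'-\tau P$, so that $\epsilon\lambda P\preceq\Gamma\preceq dP$. Lemma 2 gives $\|\Delta P\|=o_P(d/\omega)$. With Lemma 1, this shows that whp
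$$G-\tau I\preceq\Gamma+(4d/\omega)I.\tag{7}$$

We also have $\|V^{-1}\|\le C\sqrt\omega$ whp. Indeed, if $a\ge C\log N$ for a large $C$, then whp no subject is low. Otherwise $V_i^{-1}\le1+a/\tau\le1+a(\log a)/\log N\le C\sqrt\omega$. By (3), it follows that $\|(V^{-1/2}-\bar V^{-1/2})P\|=o_P(1)$.

Let
$$H=V^{-1/2}(G-\tau I)V^{-1/2},\qquad \bar H=\bar V^{-1/2}\Gamma\bar V^{-1/2}.$$
By (1), $\hat P_\tau$ projects onto the $K$ leading eigenvectors of $H$. The matrix $\bar H$ has range $\mathrm{col}(Z)$ and satisfies $\bar H\succeq\epsilon\lambda P$. From (7) we obtain $H\preceq\bar H+o_P(d)I$.

For unit $z\in\mathrm{col}(Z)$, put $x=V^{1/2}\bar V^{-1/2}z$. By (3) and Lemma 2, $\|x-z\|=o_P(1)$ and $x'Hx=z'\bar Hz+o_P(d)$. By the Courant–Fischer theorem, each of the $K$ leading eigenvalues of $H$ is at least the corresponding eigenvalue of $\bar H$ minus $o_P(d)$. Hence
$$\mathrm{tr}\,\bar H-o_P(d)\le\mathrm{tr}(\hat P_\tau H)\le\mathrm{tr}(\hat P_\tau\bar H)+o_P(d).$$
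It follows that $\tfrac12\epsilon\lambda\|\hat P_\tau-P\|_F^2\le\mathrm{tr}\big((I-\hat P_\tau)\bar H\big)=o_P(d)$. ∎

### A.5. Proof of the second statements of Theorems 1 and 2

Put $\theta=\tau/(a+\tau)$, and define
$$\nu_\tau=\min_{0\ne y\in\mathrm{col}(Z)}\frac{y'(\mathscr R\mathscr R'+\mathscr D)y}{y'\mathscr D_\tau y},\qquad g_\tau=(a+\tau)\big(\sigma_K^2(L_\tau)-\nu_\tau\big).$$
Insert the vectors that attain $\lambda$ and $\sigma_K^2(\mathcal L_\tau)$, respectively. Since $(\lambda+x)/(x+\tau)$ is monotone in $x$, this gives
$$\nu_\tau\le\max_k\frac{\lambda+\delta_k}{\delta_k+\tau},\qquad \nu_\tau\le\frac{\lambda_\tau+a}{\delta_{\min}+\tau}.\tag{8}$$

**Lemma 9.** *Simultaneously for all $\tau\ge0$ with $g_\tau>0$,*
$$\|\hat P_\tau-P\|\ge1-o_P(1)-\frac{o_P(d)+\theta\,O_P(\sqrt a)}{g_\tau},$$
*where the $o_P$ and $O_P$ terms do not depend on $\tau$.*

*Proof.* Let $y$ be a unit minimizer in the definition of $\nu_\tau$. Then $\|y\|_\infty\le C/\sqrt N$ and $(\mathscr R\mathscr R'+\mathscr D)y=\nu_\tau\mathscr D_\tau y$. Put $x=V^{1/2}y$ and $w=(a+\tau)(L_\tau L_\tau'-\nu_\tau I)x$.

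If $D_i=0$, then $|w_i|\le C(a+d)/\sqrt N$. Such rows have probability at most $e^{-ca}$, so they contribute $o_P(d)$ to $\|w\|$. If $D_i\ge1$, then
$$w_i=V_i^{-1/2}\big[\Delta y+(1-\nu_\tau)(D-\mathscr D)y\big]_i .$$
Here $|1-\nu_\tau|\le C(\theta+d/a)$, and $V_i^{-1}\le v_i:=C+a\mathbf 1\{i\text{ low}\}$.

By Lemma 2, $\mathbb E(\Delta Z)(i,k)^4\le Cd^4$. Also $\mathbb E(D_i-\mathbb ED_i)^4\le Ca^2$. Applying Cauchy–Schwarz on the event that $i$ is low, we get
$$\mathbb E\,v_i(\Delta Z)(i,k)^2=o(d^2),\qquad \mathbb E\,v_i(D_i-\mathbb ED_i)^2\le Ca .$$
Neither variable involves $\tau$. Thus $\|w\|\le o_P(d)+\theta\,O_P(\sqrt a)$, uniformly in $\tau$.

The eigenvalues of $L_\tau L_\tau'$ on the range of $\hat P_\tau$ are at least $\sigma_K^2(L_\tau)$. So $\|\hat P_\tau x\|\le\|w\|/g_\tau$. By (3), $x$ is within $o_P(1)$ of $z=\bar V^{1/2}y\in\mathrm{col}(Z)$, and $\|z\|\ge\sqrt{c_0}$. The inequality $\|(P-\hat P_\tau)z\|\ge\|z\|-\|\hat P_\tau z\|$ completes the proof. ∎

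**Lemma 10.** *Suppose $d=O(\log N)$. Fix a class $k$ and constants $\epsilon\in(0,1)$ and $\chi>0$. Put $\mathcal I=[\delta_k+\chi\sqrt a,\ \delta_k+(\chi+1)\sqrt a]$. Under each condition below on the integer $n$, whp $\mathcal C_k$ contains $K$ groups of the stated type, with no item adjacent to two of the groups.*

- *Type I. If $n\asymp d$ and $n\log a\le(1-\epsilon)\log N$: $n$ subjects with row sums in $\mathcal I$ and a common item.*
- *Type II. If $n\asymp d^2$ and $n\log d\le(1-\epsilon)\log N$: $n+1$ subjects with row sums in $\mathcal I$, one of whom shares an item with each of the others.*
- *Type III. If $|\log(n/b)|=o(a)$ and $n\delta_k\le(1-\epsilon)\log N$: $n$ subjects with row sum $1$ and a common item.*
- *Type IV. If $b\to\infty$, $n\asymp d$ and $n\log b\le(1-\epsilon)\log N$: one subject with row sum at least $n$.*

*Proof.* Put $\zeta=\epsilon/4$. It suffices to find $N^\zeta/4$ disjoint groups. Indeed, Lemma 2 with large $r$ gives $\max_im_i\le N^{\zeta/2}$ whp. Each group then shares items with $O(N^{\zeta/2}\log N)$ others, and we can choose $K$ groups greedily.

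Here $\rho=O((\log N)/N)$ and $N/\log N=O(J)$. Call item $j$ *good* if $B(j,k)\ge c_0/2$. Since $\sum_jB(j,k)\ge c_0J$, at least $c_0J/2$ items are good. We use the bound
$$\mathbb P\big(\mathrm{Binomial}(n_0,p)\ge n\big)\ge(n_0p/n)^ne^{-2n_0p}\qquad(n\le n_0,\ p\le1/2).\tag{9}$$

For type IV, apply (9) to the good items of one row. This gives $\mathbb P(D_i\ge n)\ge e^{-(1+o(1))n\log b}$. The rows are independent, so whp enough groups exist.

For the other types, choose $g=\lfloor N^{1-\zeta}\rfloor$ disjoint item sets $\mathcal J_1,\ldots,\mathcal J_g$. For types I and III, these are single good items.

For type II, first reveal $g'=\lceil N^{1-\zeta/2}\rceil$ rows of class $k$. By the central limit theorem, each has probability at least $c_\chi$ of having its row sum in $\mathcal I$ and at least $ca$ good neighbours. The expected number of pairs of these rows that share an item is at most $g'^2d/N=o(g')$. So whp we can select $g$ such rows with disjoint neighbourhoods. These rows are the centres, and their neighbourhoods are the sets $\mathcal J_s$.

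Say that an unrevealed subject of class $k$ *falls in bin $s$* if:

- it has exactly one edge into $\bigcup_r\mathcal J_r$, and this edge ends in $\mathcal J_s$;
- its row sum lies in $\mathcal I$ (types I and II) or equals $1$ (type III).

Its expected number of edges into the union is $o(1)$, and its edges outside the union are independent of those. Using the central limit theorem again for types I and II, the probability of each bin is at least
$$p=c_\chi\rho\ \ \text{(I)},\qquad p=c_\chi d/N\ \ \text{(II)},\qquad p=\rho\,e^{-(1+o(1))\delta_k}\ \ \text{(III)}.$$
There are $n_0\asymp N$ unrevealed subjects. By (9), a given bin receives at least $n$ of them with probability at least $e^{-(1+o(1))\Omega}$. Here $\Omega$ is $n\log a$, $n\log d$ or $n\delta_k$, respectively. This probability is at least $N^{-1+2\zeta}$.

Bin loads of independently placed balls are negatively associated [17]. So the events that bins receive at least $n$ subjects are pairwise negatively correlated. By Chebyshev's inequality, whp at least $N^\zeta/4$ of them occur. ∎

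To each group attach a unit vector $y$ supported on it. For type II, put $1/\sqrt2$ on the centre and $1/\sqrt{2n}$ on the other members. For the other types, take $y$ constant. Vectors of different groups are orthogonal for both $RR'$ and $D_\tau$. Hence
$$\sigma_K^2(L_\tau)\ge\min_yQ(y),\qquad Q(y)=\frac{y'Gy+y'Dy}{y'Dy+\tau},\tag{10}$$
where the minimum runs over the $K$ groups. The off-diagonal entries alone give $y'Gy\ge n-1$ for types I and III, and $y'Gy\ge\sqrt n$ for type II.

*Proof of Theorem 2(2).* Here $d=O(\log N)$. Put $\mu=(1+\epsilon/2)\lambda$.

If $\Lambda=\log N/\log a$, use type I with $n=\lceil\mu\rceil+1$. Otherwise $\log d\le(\frac12+o(1))\log\log N$, and we use type II with $n=\lceil\mu^2\rceil$. In both cases Lemma 10 applies in every class, with $\epsilon/3$ in place of $\epsilon$. The groups do not depend on $\tau$.

Given $\tau$, take the class $k$ that attains the maximum in (8). Its vectors satisfy $y'Gy\ge\mu$ and $y'Dy=\delta_k+\xi$, with $\chi\sqrt a\le\xi\le(\chi+1)\sqrt a$. Therefore
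$$Q(y)-\frac{\lambda+\delta_k}{\delta_k+\tau}\ge\frac1{\delta_k+\xi+\tau}\Big(\mu-\lambda+\frac{\xi(\tau-\lambda)}{\delta_k+\tau}\Big).$$
Since $\xi\lambda/\delta_k=o(d)$, (8) and (10) show that whp
$$g_\tau\ge\tfrac12\big(\epsilon\lambda/4+\chi\theta\sqrt a\big)\quad\text{for all }\tau\ge0 .$$
Lemma 9 gives $\inf_\tau\|\hat P_\tau-P\|\ge1-o_P(1)-O_P(1)/\chi$. The $O_P(1)$ term does not depend on $\chi$, and $\chi$ is arbitrary. ∎

*Proof of Theorem 1(2).* Again $d=O(\log N)$. Put $\mu=(1+\epsilon/2)\lambda_\tau\le(1-\epsilon/2)\Lambda_\tau$. We apply Lemma 10 in a class with $\delta_k=\delta_{\min}$, with $\chi=1$ and with $\epsilon/3$ in place of $\epsilon$. There are three cases.

- If $\Lambda_\tau=\log N/\log a$, use type I with $n=\lceil\mu\rceil+1$.
- If $\Lambda_\tau=\log N/(1+\tau)$ and $1+\tau\le\log a$, use type III with $n=\lceil(1+\tau)\mu/\delta_{\min}\rceil$. Here $n\to\infty$, $n/b\asymp1+\tau$, and $Q(y)=n/(1+\tau)$.
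- If $\Lambda_\tau=\phi(\log N/\log b)$, where $\phi(x)=\tau x/(x+\tau)$, use type IV with $n=\lceil\phi^{-1}(\mu)\rceil$. Since $\mu\le(1-\epsilon/2)\tau$, we have $n\asymp d$. Concavity gives $\phi^{-1}(\mu)\le(1-\epsilon/2)\log N/\log b$. Also $Q(y)\ge\phi(n)/\tau\ge\mu/\tau$.

In each case, (10) gives $\sigma_K^2(L_\tau)\ge(1-o(1))\mu/(\delta_{\min}+\tau)$. Since $a=o(d)$, the second bound in (8) gives $g_\tau\ge c_\epsilon d$. Lemma 9 finishes the proof. ∎

### A.6. Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Let $J\asymp N$, so that $a\asymp b\asymp\sqrt d$. The second term of $\Lambda_\tau$ is then at most $1+o(1)$ times the first.

Above the stated threshold, $d\ge\log N/\log\log N$, so $\log a\ge(\frac12-o(1))\log\log N$. Below it, $d=O(\log N)$, so $\log a\le(\frac12+o(1))\log\log N$. In each case Theorem 1 applies with $\epsilon/2$.

If $J\ge N^{1+c}$, then $a^2=dJ/N\ge N^c$, so $\log N/\log a$ is bounded. ∎

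*Proof of Corollary 2.* The matrix in question is $G^\circ=G-\mathrm{diag}(G)\preceq G$. Since $\mathbb EG(i,i)^2\le C(d/N+d^2/N^2)$, Lemma 2 gives $\|(G^\circ-\mathscr R\mathscr R')P\|=o_P(d)$.

Above the threshold, Lemma 1 with $\epsilon/2$ bounds $P^\perp G^\circ P^\perp$ above by $(\lambda-c_\epsilon d)I$. The Davis–Kahan theorem gives the claim.

Below the threshold, the vectors in the proof of Theorem 2(2) show that $G^\circ$ has $K$ eigenvalues of size at least $(1+\epsilon/2)\lambda$. Let $z$ be a unit eigenvector of $\mathscr R\mathscr R'$ with eigenvalue $\lambda$. Then $\|(G^\circ-\lambda I)z\|=o_P(d)$, and hence $\|\hat Pz\|=o_P(1)$. ∎
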